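# On an output-sensitive Gray code for the B-differential of the componentwise minimum of two affine vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The B-differential of the componentwise minimum of two affine functions is a finite set of Jacobians, in bijection with the chambers of an arrangement of $p$ hyperplanes through the origin. Let $r$ be the rank of this arrangement and $N$ the number of Jacobians. We assume that the hyperplanes are distinct, but not that they are in general position. We give a randomized algorithm that lists the Jacobians in polynomial memory, each one being obtained from the previous one by switching at most three rows. After a Gaussian elimination, it takes $O(\lambda r^4(N+p\log p))$ expected operations in exact arithmetic, where $\lambda$ is the cost per constraint of linear optimization in $r$ variables. For every fixed $r\geqslant2$ this is $O(N+p\log p)$, which is optimal. The analysis rests on a zone theorem for facets and ridges, whose bound is the actual number of chambers of the zone times a polynomial in the dimension.

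**Keywords** B-differential · complementarity problem · Gray code · hyperplane arrangement · output-sensitive algorithm · zone theorem.

**Mathematics Subject Classification (2020)** 49J52 · 52C35 · 68Q25 · 68W20 · 90C33.

## 1 Introduction

Given $A,B\in\mathbb R^{m\times n}$ and $a,b\in\mathbb R^m$, consider the function

$$H(x)=\min(Ax+a,\,Bx+b),$$

where the minimum is taken row by row. Its *B-differential* $\partial_BH(x)$ collects the limits of the Jacobians $H'(x_k)$ along sequences of differentiability points $x_k\to x$. When $m=n$, the zeros of $H$ solve a linear complementarity problem. Nonsingularity of all the elements of $\partial_BH(x)$ at a solution is then a standard hypothesis for the local convergence of the semismooth Newton method [20].

Two of these elements can differ only in the rows $i$ such that $(Ax+a)_i=(Bx+b)_i$ and $A_{i,:}\neq B_{i,:}$. Number these rows $1,\dots,p$ and set

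$$v_i:=(B-A)_{i,:}^{\mathsf T},\qquad V:=(v_1\ \cdots\ v_p),\qquad r:=\operatorname{rank}(V),\qquad N:=|\partial_BH(x)|.$$

Dussault, Gilbert and Plaquevent-Jourdain [9; proposition 3.3] proved that $\partial_BH(x)$ is in bijection with

$$\mathcal S:=\{s\in\{\pm1\}^p:\ \exists\, d\in\mathbb R^n\text{ such that } s_iv_i^{\mathsf T}d>0\text{ for all } i\in[1:p]\},$$

the sign $s_i=+1$ selecting the row $A_{i,:}$ and $s_i=-1$ the row $B_{i,:}$. Computing the B-differential therefore amounts to listing the chambers of the arrangement of the hyperplanes $\mathcal H_i:=v_i^\perp$.

Several methods exist for this task. Reverse search [1], its refinement by Sleumer [24] and the incremental algorithm of Rada and Černý [21] are output-sensitive and need little memory. They solve up to $p$ linear optimization (LO) problems per chamber, and Sleumer's bound for fixed $r$ is $O(pN)$. The algorithms of [9] accelerate the one of [21] by saving many LO problems, or by replacing them with a list of matroid circuits, which can be exponentially long. Bijections between chambers and sets without broken circuits [13,14] also avoid optimization, but any method that writes each sign vector in full takes at least $pN$ operations.

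For fixed $r\geqslant3$, the whole arrangement can be built in $O(p^{r-1})$ time and memory [11]. This is optimal in general position, but $N$ can be as small as $O(p)$. For $r=3$, planar techniques give linear memory [10] or an output-sensitive time [4,8]. Listings by small changes, or *Gray codes*, have been designed for special families, such as graphic [25] and supersolvable [3,17] arrangements.

Our main result removes the factor $p$ from the cost of a Jacobian, for arrangements of any rank and any degeneracy. In its statement, $\lambda\geqslant r$ is such that a system of $q$ linear inequalities in $r$ unknowns can be solved in $\lambda(q+1)$ expected operations (section 2.2 makes this precise). Arithmetic operations, comparisons, random choices and index manipulations have unit cost.

**Theorem 1.1 (listing the B-differential)** *Suppose that $p\geqslant2$ and that $V$ has no two colinear columns. There is a randomized algorithm that always lists each element of $\partial_BH(x)$ exactly once and has the following properties.*

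1) *Two consecutive Jacobians, the last and the first included, differ in at most three rows. The algorithm prints the first Jacobian and then the indices of the rows to switch.*
2) *Its expected number of operations is*
$$O\big(mn+npr+\lambda\min(r^4,p^2)\,(N+p\log p)\big).\tag{1.1}$$
3) *It stores $O(p^4r)$ numbers, besides the data and the workspace of the LO solver.*

For fixed $r$, the bound (1.1) reads $O(mn+N+p\log p)$, which is optimal (corollary 4.8). When $r$ varies, $\lambda$ can be taken subexponential in $r$. It can be taken polynomial in $r$ by using the recently announced strongly polynomial LO algorithms [27], on which none of our proofs depends. The assumption on colinearity is harmless. Colinear columns can be grouped by sorting, in $O(rp\log p)$ operations, and the rows of one group always switch together.

The existence of an order with property 1 follows from a theorem of Sekanina [23] on connected graphs. The new point, to our knowledge, is the cost of producing it. The same goes for the time bound in fixed rank $r\geqslant4$, even without property 1.

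Section 2 gathers the known results that we use. Section 3 proves an output-sensitive zone theorem (theorem 3.1). Section 4 presents the algorithm, which traverses a compressed and randomized version of the tree of [9,21], and proves theorem 1.1.

*Notation.* We write $[1:p]:=\{1,\dots,p\}$ and $t^+:=\max(t,0)$. The number of faces of codimension $j$ of a polyhedron $P$ is $\varphi_j(P)$. These faces are the *facets* if $j=1$ and the *ridges* if $j=2$. The faces of a relatively open cone are those of its closure. The orthogonal projector on $\mathcal H_i$ is $\mathrm P_i$. Constants hidden by $O(\cdot)$ are absolute, unless $r$ is said to be fixed.

## 2 Background

### 2.1 Arrangements

An *arrangement* $\mathcal A$ is a finite set of distinct linear hyperplanes. Its *rank* is that of their normals, and a *pencil* is a subset of rank at most 2. We denote by $f(\mathcal A)$ the number of its chambers. For a linear hyperplane $G$, the *restriction* $\mathcal A^G$ is the arrangement $\{G'\cap G:G'\in\mathcal A\setminus G\}$ in $G$.

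A pencil of $\nu\geqslant1$ hyperplanes has $2\nu$ chambers. If $\mathcal A$ has rank $\rho$ and $G\in\mathcal A$, then

$$f(\mathcal A)=f(\mathcal A\setminus G)+f(\mathcal A^G),\tag{2.1}$$

$$2\sum_{G\in\mathcal A}f(\mathcal A^G)=\sum_{C\text{ chamber}}\varphi_1(C)\geqslant\rho f(\mathcal A).\tag{2.2}$$

The relations (2.2) hold because each chamber of $\mathcal A^G$ is a facet of two chambers of $\mathcal A$, and each of the latter has at least $\rho$ facets. Zaslavsky's formula [26] also shows that $f(\mathcal A)$ is at least the number of subspaces obtained by intersecting members of $\mathcal A$.

**Lemma 2.1 (unbounded planar cells)** *The unbounded cells of an arrangement of $q$ affine lines in the plane have $O(q)$ edges in total.*

*Proof* By the planar zone theorem, the cells meeting one given line have $O(q)$ edges in total, degenerate cases included [5,11], [2; theorem 8.5]. Every unbounded cell meets one of the three lines that bound a large triangle. □

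**Lemma 2.2 (lower bound in rank four)** *Let $\mathcal A$ be an arrangement of rank 4 with $\nu$ hyperplanes, which is not a union of two pencils. Let $L$ be a largest pencil of $\mathcal A$. Let $\Pi$ be a largest subset that has rank at most 3 or is a union of two pencils. Set $\alpha:=\nu-|L|$ and $\beta:=\nu-|\Pi|$. Then $\nu\alpha\beta=O(f(\mathcal A))$.*

*Proof* The normals form $\nu$ points of the real projective 3-space that are covered neither by a plane nor by two lines. Lund [18; theorem 2, with $k=1,2$] gives absolute constants $c_0,c_1>0$ such that these points span at least $c_1\nu\alpha$ lines if $\alpha\geqslant c_0$, and at least $c_1\nu\alpha\beta$ planes if $\beta\geqslant c_0$. Both counts are at most $f(\mathcal A)$. This settles the cases $\beta\geqslant c_0$ and $\beta<c_0\leqslant\alpha$. If $\alpha<c_0$, use $\beta\leqslant\alpha$ and $\nu\leqslant f(\mathcal A)$. □

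### 2.2 Linear optimization

The systems solved below have $r$ unknowns, at most two equations and some number $q$ of inequalities. We need their solutions to be reproducible. Hence *solving* a system means detecting its infeasibility, or returning the solution $d$ that minimizes $(\|d\|_\infty,d_1,\dots,d_r)$ lexicographically. This takes $r+1$ LO problems with $r+1$ variables and $O(q+r)$ constraints. We denote by $\lambda\geqslant r$ a number such that the expected cost of the whole operation is at most $\lambda(q+1)$.

Clarkson's algorithm [7] solves such an LO problem with, in expectation, $r^{O(1)}(q+1)$ operations and $r^{O(1)}\log(q+2)$ problems having $O(r^2)$ constraints. Thus $\lambda$ can be chosen independent of $q$. With the methods of [15,19] for the small problems, one gets

$$\lambda=\exp\big(O(\sqrt{r\log r})\big).\tag{2.3}$$

With any strongly polynomial method, one gets $\lambda=r^{O(1)}$.

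## 3 Description of a zone

Let $\mathfrak B$ be a finite set of *affine* hyperplanes and let $\mathcal A$ be the arrangement formed by their directions. Parallel members of $\mathfrak B$ give the same element of $\mathcal A$. For a chamber $K$ of $\mathcal A$, each member of $\mathfrak B$ bounds one closed half-space whose recession cone contains $K$. Let $P_K$ be the intersection of these half-spaces. This polyhedron has a nonempty interior. Define

$$z_j(\mathfrak B):=\sum_{K}\varphi_j(P_K).$$

**Theorem 3.1 (output-sensitive zone theorem)** *There is an absolute constant $\kappa$ such that, if $\mathcal A$ has rank $\rho$ and $j\in\{1,2\}$,*

$$z_j(\mathfrak B)\leqslant\kappa\,\max\Big(1,\binom{\rho}{2j}\Big)\,f(\mathcal A).$$

The classical zone theorem [12] bounds such sums by $O(|\mathfrak B|^{\rho-1})$ for fixed $\rho$. Here the bound is proportional to the number of polyhedra, however degenerate $\mathcal A$ is. When convenient, we factor out the intersection of the members of $\mathcal A$, so that the space has dimension $\rho$. This changes neither $z_j$ nor $f$.

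### 3.1 A recurrence

For $G\in\mathcal A$, let $\mathfrak B\setminus G$ be obtained by removing *all* the members of direction $G$. Fix one removed member $G_0$, and let $\mathfrak B/G$ be the set of the traces on $G_0$ of the members of $\mathfrak B\setminus G$. The directions of these two sets are $\mathcal A\setminus G$ and $\mathcal A^G$. The next lemma adapts the counting argument of Edelsbrunner, Seidel and Sharir [12] to the removal of a whole direction.

**Lemma 3.2 (deletion and restriction)** *If $\nu:=|\mathcal A|$ and $j\in\{1,2\}$, then*

$$(\nu-j)\,z_j(\mathfrak B)\leqslant\sum_{G\in\mathcal A}\big[z_j(\mathfrak B\setminus G)+z_j(\mathfrak B/G)\big].$$

*Proof* A face $\Phi$ of codimension $j$ of $P_K$ lies in exactly $j$ facets, which have distinct directions. The left-hand side therefore counts the triples $(K,\Phi,G)$ in which $G\in\mathcal A$ is none of these directions. Fix $G$. We bound the number of corresponding pairs $(K,\Phi)$ by the term in brackets.

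Let $K'\supseteq K$ be the chamber of $\mathcal A\setminus G$ containing $K$, and let $P':=P_{K'}$ be its polyhedron for $\mathfrak B\setminus G$. Let $\Gamma$ be the intersection of the $j$ half-spaces defining the facets through $\Phi$. Then $P_K\subseteq P'\subseteq\Gamma$, and $P_K$ coincides with $\Gamma$ near any relative interior point of $\Phi$. So does $P'$. Hence $P'$ has a face $\Phi'$ with the same affine hull as $\Phi$, and $\Phi=\Phi'\cap P_K$.

Since $K'$ contains at most two chambers of $\mathcal A$, the map $(K,\Phi)\mapsto(K',\Phi')$ is at most two-to-one. Its image has at most $z_j(\mathfrak B\setminus G)$ elements. It remains to show that at most $z_j(\mathfrak B/G)$ of them have two preimages.

Let $(K^+,\Phi^+)$ and $(K^-,\Phi^-)$ have the same image $(K',\Phi')$. Then $G$ cuts $K'$, and $P_{K^+}$ and $P_{K^-}$ lie on opposite closed sides of $G_0$. We claim that $\Phi'\not\subseteq G_0$. Otherwise, $P'$ would coincide with $P_{K^+}$ near a point of $G_0\cap P'$. By convexity, all of $P'$ would lie on that side of $G_0$, which is impossible since $P_{K^-}\subseteq P'$ has interior points.

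As $\Phi^+$ and $\Phi^-$ have the same affine hull as $\Phi'$, the face $\Phi'$ has points strictly on both sides of $G_0$. Thus $G_0$ meets its relative interior, and $\Phi'\cap G_0$ is a face of codimension $j$ of $P'\cap G_0$. The latter is the polyhedron of the chamber $K'\cap G$ for $\mathfrak B/G$. The pair $(K'\cap G,\Phi'\cap G_0)$ determines $(K',\Phi')$, which concludes the proof. □

**Lemma 3.3 (reduction to small ranks)** *Let $j\in\{1,2\}$. Suppose that $z_j(\mathfrak B)\leqslant\kappa_jf(\mathcal A)$ whenever $\rho\leqslant2j$. Then $z_j(\mathfrak B)\leqslant\kappa_j\binom{\rho}{2j}f(\mathcal A)$ whenever $\rho\geqslant2j$.*

*Proof* We use induction on $\nu$ and may assume $\rho>2j$. Write $f:=f(\mathcal A)$ and $\sigma:=\sum_Gf(\mathcal A^G)$. By (2.1) and (2.2), $\sum_Gf(\mathcal A\setminus G)=\nu f-\sigma$ and $\sigma\geqslant\rho f/2$. A deletion has rank $\rho$ or $\rho-1$, and a restriction has rank $\rho-1$. By lemma 3.2,

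$$\frac{(\nu-j)z_j(\mathfrak B)}{\kappa_j}\leqslant\binom{\rho}{2j}(\nu f-\sigma)+\binom{\rho-1}{2j}\sigma\leqslant\Big[\nu\binom{\rho}{2j}-\frac\rho2\binom{\rho-1}{2j-1}\Big]f=(\nu-j)\binom{\rho}{2j}f.\qquad□$$

### 3.2 Small ranks

**Lemma 3.4 (facets in rank at most two)** *There is an absolute constant $\kappa_1$ such that $z_1(\mathfrak B)\leqslant\kappa_1f(\mathcal A)$ if $\rho\leqslant2$.*

*Proof* The cases $\rho\leqslant1$ are immediate. If $\rho=2$, only the two extreme lines of each direction matter. The $P_K$ are then closures of distinct unbounded cells in an arrangement of at most $2\nu=f(\mathcal A)$ lines, and lemma 2.1 applies. □

With lemma 3.3, this proves theorem 3.1 for $j=1$.

**Lemma 3.5 (ridges in rank at most four)** *There is an absolute constant $\kappa_2$ such that $z_2(\mathfrak B)\leqslant\kappa_2f(\mathcal A)$ if $\rho\leqslant4$.*

*Proof* 1) If $\rho\leqslant3$, then $\varphi_2(P_K)\leqslant3\varphi_1(P_K)$, because the adjacency graph of the facets is simple and planar. The result then follows from the case $j=1$.

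If $\rho=4$ and $\mathcal A$ is a union of two pencils, the space splits into two planes. The $P_K$ are the products $P\times P'$ of the polygons of two instances of rank 2. Since

$$\varphi_2(P\times P')=\varphi_2(P)+\varphi_1(P)\varphi_1(P')+\varphi_2(P'),$$

we get $z_2(\mathfrak B)\leqslant(\kappa_1^2+2\kappa_1)f(\mathcal A)$. Let $\kappa_3$ be a constant valid in both situations.

2) In the remaining case, fix $L$ and $\Pi$ as in lemma 2.2. For $\mathcal A'\subseteq\mathcal A$, let $\mathfrak B'$ consist of the members of $\mathfrak B$ with direction in $\mathcal A'$. Call $\mathcal A'$ *terminal* if it has rank at most 3 or is contained in $\Pi$. Part 1 applies to terminal sets.

Let $\Lambda(\mathcal A')$ be the number of ordered triples $(G_1,G_2,G_3)$ of distinct members of $\mathcal A'$ with $G_2\notin L$ and $G_3\notin\Pi$. Set $\nu':=|\mathcal A'|$, $\alpha':=|\mathcal A'\setminus L|$ and $\beta':=|\mathcal A'\setminus\Pi|$. Suppose that $\mathcal A'$ is not terminal. Then $\nu'\geqslant4$, $\alpha'\geqslant2$ and $\beta'\geqslant1$, so that

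$$\Lambda(\mathcal A')\geqslant\beta'(\alpha'-1)(\nu'-2)\geqslant\nu'\alpha'\beta'/4.$$

We claim that

$$f(\mathcal A')\leqslant36\,\Lambda(\mathcal A').\tag{3.1}$$

By (2.1), $f(\mathcal A')\leqslant f(\mathcal A'\cap\Pi)+\sum_{G\in\mathcal A'\setminus\Pi}f(\mathcal A'^G)$. Again by (2.1), an arrangement of rank at most 3 with at most $\nu'$ hyperplanes, all but at most $\alpha'$ of them in a pencil, has at most $2\nu'(\alpha'+1)$ chambers. This applies to each $\mathcal A'^G$, and to $\mathcal A'\cap\Pi$ if its rank is at most 3.

If $\mathcal A'\cap\Pi$ has rank 4, it is a union of two pencils whose normals span complementary planes. One of these pencils shares at most one member with $L$, hence has at most $\alpha'+1$ members, and $f(\mathcal A'\cap\Pi)\leqslant4\nu'(\alpha'+1)$. In all cases,

$$f(\mathcal A')\leqslant(4+2\beta')\nu'(\alpha'+1)\leqslant9\nu'\alpha'\beta',$$

which gives (3.1).

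3) Set $\kappa_4:=36\kappa_3(5+3\kappa_1)$. We show by induction on $\nu'$ that $z_2(\mathfrak B')\leqslant\kappa_4\Lambda(\mathcal A')$ for nonterminal $\mathcal A'$. Apply lemma 3.2 to $\mathfrak B'$ and separate three contributions.

- The restrictions have rank 3 and contribute at most $\kappa_3\sum_Gf(\mathcal A'^G)$. By (2.2), this equals $\kappa_3z_1(\mathcal A')/2$, where $\mathcal A'$ is viewed as a set of affine hyperplanes. By the case $j=1$, it is at most $3\kappa_1\kappa_3f(\mathcal A')$.
- Choose in $\mathcal A'$ four independent hyperplanes and one hyperplane outside $\Pi$. Deleting any other member leaves a nonterminal set. So at most five deletions are terminal, and they contribute at most $5\kappa_3f(\mathcal A')$.
- By induction, the other deletions contribute at most $\kappa_4\sum_G\Lambda(\mathcal A'\setminus G)=\kappa_4(\nu'-3)\Lambda(\mathcal A')$.

By (3.1), the first two contributions add up to at most $\kappa_4\Lambda(\mathcal A')$. Dividing the total by $\nu'-2$ completes the induction.

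Finally, $z_2(\mathfrak B)\leqslant\kappa_4\Lambda(\mathcal A)\leqslant\kappa_4\nu\alpha\beta=O(f(\mathcal A))$ by lemma 2.2. □

Lemmas 3.3 and 3.5 prove theorem 3.1 for $j=2$.

### 3.3 The chambers touched by a hyperplane

We say that a hyperplane *touches* a chamber $C$ if it meets $C$ or contains a facet of $C$. Since each ridge lies in two facets, one has

$$\psi(C):=\sum_{\Phi\text{ facet of }C}\big(1+\varphi_1(\Phi)\big)=\varphi_1(C)+2\varphi_2(C).$$

**Corollary 3.6 (zone of a linear hyperplane)** *There is a number $\zeta=O(r^4)$ such that, for any arrangement $\mathcal A$ in $\mathbb R^r$ and any linear hyperplane $Z$,*

$$\sum_{C\text{ touched by }Z}\psi(C)\leqslant\zeta f(\mathcal A^Z).$$

*Proof* Each face of a chamber cut by $Z$ yields a face with the same span in one of the two halves. Adding $Z$ to $\mathcal A$ therefore does not decrease the sum, and we may assume $Z\in\mathcal A$.

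Fix a side of $Z$ and a translate $Z_1$ of $Z$ on that side. The traces on $Z_1$ of the members of $\mathcal A\setminus Z$ form a set $\mathfrak B$ whose arrangement of directions is $\mathcal A^Z$. The touched chambers $C$ on that side correspond to the chambers $K$ of $\mathcal A^Z$, with $\overline C\cap Z_1=P_K$.

The faces of $C$ not contained in $Z$ correspond to those of $P_K$, with the same codimension. One facet of $C$ lies in $Z$. Each ridge in $Z$ lies in one other facet, and distinct ridges give distinct facets. Hence $\psi(C)\leqslant1+3\varphi_1(P_K)+2\varphi_2(P_K)$. Apply theorem 3.1 on both sides of $Z$. □

## 4 Computation of the B-differential

We adopt the assumptions of theorem 1.1. Keeping only $r$ independent rows of $V$ leaves the range of $V^{\mathsf T}$, hence $\mathcal S$, unchanged. This costs $O(npr)$ operations, so that we assume $v_i\in\mathbb R^r$. We also number the columns in a *uniformly random order* and set $\mathcal A_k:=\{\mathcal H_1,\dots,\mathcal H_k\}$.

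### 4.1 The compressed tree

The nodes of the tree are open polyhedral cones, and its root is $\mathbb R^r$. For a node $D$, let $X(D)$ be the set of the indices $j$ such that $\mathcal H_j$ meets $D$. Let $W(D)$ be the set of its *walls*, the indices $j$ such that $\mathcal H_j$ contains a facet of $D$. The number of hyperplanes touching $D$ is $\ell(D):=|W(D)|+|X(D)|$.

If $X(D)=\varnothing$, then $D$ is a leaf. Otherwise $h:=\min X(D)$ is the *index* of $D$, and its children are $D^\pm:=\{d\in D:\pm v_h^{\mathsf T}d>0\}$. Indices increase along a branch, so that a node of index $h$ is a chamber of $\mathcal A_{h-1}$ and its children are chambers of $\mathcal A_h$. The leaves are the $N$ chambers of $\mathcal A_p$, and there are $N-1$ internal nodes. This is the tree of [9,21] without its single-child nodes. The sets $X(D)$ play the part of the conflict lists of [8].

Let $s_i$ be the sign of $v_i^{\mathsf T}d$ on $D$, for $i\in W(D)$. Let $\Phi_j(D)$ be the interior of $\overline D\cap\mathcal H_j$ relative to $\mathcal H_j$. Since no two columns are colinear,

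$$\Phi_j(D)=\{d\in\mathcal H_j:\ s_iv_i^{\mathsf T}d>0\text{ for all }i\in W(D)\setminus\{j\}\}.$$

This set is nonempty if and only if $\mathcal H_j$ touches $D$. Moreover,

$$\Phi_h(D^\pm)=\Phi_h(D),\qquad\Phi_j(D^\pm)=\{d\in\Phi_j(D):\pm v_h^{\mathsf T}d>0\}\quad(j\neq h).\tag{4.1}$$

The *description* of $D$ consists of the list $W(D)$ with its signs, the list $X(D)$, and a *witness* for each $j$ in these lists. A witness is a pair $(y,u)$ such that $y+\varepsilon u\in\Phi_j(D)$ for all small $\varepsilon>0$. At the root, all the witnesses are $(0,0)$.

### 4.2 Splitting a node

**Algorithm 4.1 (SPLIT)** The input is the description of an internal node $D$ of index $h$. Write $W:=W(D)$ and $X:=X(D)$.

1. Solve $v_h^{\mathsf T}w=0$, $s_iv_i^{\mathsf T}w\geqslant1$ ($i\in W$). For $i\in W$, set $\bar v_i:=\mathrm P_hv_i/(v_i^{\mathsf T}w)$.
2. Set $Q:=\varnothing$. For each $i\in W$, repeat the following as long as the system
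$$v_h^{\mathsf T}d=0,\qquad s_iv_i^{\mathsf T}d\leqslant-1,\qquad s_kv_k^{\mathsf T}d\geqslant0\quad(k\in Q)$$
has a solution $d$: add to $Q$ the index $k\in W$ that minimizes $(\bar v_k^{\mathsf T}d,\bar v_k,k)$ lexicographically.
3. For each $j\in(Q\cup X)\setminus\{h\}$, solve
$$v_j^{\mathsf T}y=v_h^{\mathsf T}y=0,\qquad s_iv_i^{\mathsf T}y\geqslant1\quad(i\in I_j),$$
where $I_j:=W\setminus\{j\}$ if $j\in Q$, and $I_j:=Q$ if $j\in X$.
4. If a solution $y$ was found for $j$, pass $j$ to both children $D^\pm$, with the witnesses $(y,\pm\mathrm P_jv_h)$. Pass any other $j\in(W\cup X)\setminus\{h\}$, with its witness, to the child on whose side of $\mathcal H_h$ the witness lies. Make $h$ a wall of both children, with the witness $(w,0)$.

*Explanation.* Step 2 is Clarkson's output-sensitive search for extreme points [6]. It finds the facets of the cut $\Phi_h(D)$, so that the many tests of step 3 with $j\in X$ involve only these facets. In step 4, an index stays in the same kind of list. The side of a witness $(y,u)$ is the sign of the first nonzero number among $v_h^{\mathsf T}y$ and $v_h^{\mathsf T}u$. □

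Define the *weight* of an internal node by

$$\omega(D):=\ell(D)\big(1+\varphi_1(\Phi_h(D))\big)\leqslant p^2.$$

**Proposition 4.2 (cost of a split)** *SPLIT computes the descriptions of $D^+$ and $D^-$ in $O(\lambda\,\omega(D))$ expected operations. Its result depends only on its input.*

*Proof* The system of step 1 is feasible because $h\in X$. On $\mathcal H_h$, the forms $\bar v_i^{\mathsf T}d$ and $s_iv_i^{\mathsf T}d$ have the same sign, and $\bar v_i^{\mathsf T}w=1$.

Each index $k$ added in step 2 gives a vertex $\bar v_k$ of $\operatorname{co}\{\bar v_i:i\in W\}$. This vertex is new, since $\bar v_k^{\mathsf T}d<0$. When the system becomes infeasible for $i$, Farkas' lemma puts $\bar v_i$ in the cone generated by $\{\bar v_k:k\in Q\}$, hence in their convex hull. So $Q$ ends with exactly one index per vertex. Therefore

$$\Phi_h(D)=\{d\in\mathcal H_h:s_iv_i^{\mathsf T}d>0\text{ for all }i\in Q\}\qquad\text{and}\qquad|Q|=\varphi_1(\Phi_h(D)).$$

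It follows that step 3 finds a point of $\Phi_j(D)\cap\mathcal H_h$ exactly when this set is nonempty. For $j\in W\setminus Q$, the set is empty, since the strict inequalities indexed by $Q$ imply $s_jv_j^{\mathsf T}d>0$ on $\mathcal H_h$.

If $y$ is found, then $y\pm\varepsilon\mathrm P_jv_h\in\Phi_j(D^\pm)$ for small $\varepsilon>0$, because $v_h^{\mathsf T}\mathrm P_jv_h=\|\mathrm P_jv_h\|^2>0$. If there is no such $y$, the convex set $\Phi_j(D)$ lies strictly on one side of $\mathcal H_h$, which the witness reveals. By (4.1), step 4 is correct.

Step 2 solves at most $|W|+|Q|$ systems with at most $|Q|+1$ inequalities, and scans $W$ once per element of $Q$. Steps 1 and 3 solve $|Q|+1$ systems with at most $|W|$ inequalities, and fewer than $|X|$ systems with $|Q|$ inequalities. The remaining work is $O(r\ell(D))$. Reproducibility comes from the convention of section 2.2. □

### 4.3 Total weight of the tree

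Let $\Omega$ be the sum of the weights of the internal nodes. Clearly $\Omega\leqslant p^2N$. The next proof uses backward analysis [22].

**Proposition 4.3 (expected weight)** *One has $\mathbb E\,\Omega\leqslant\zeta\big(4N+2p(1+\ln p)\big)$.*

*Proof* 1) For a chamber $C$ of $\mathcal A_k$, set $\psi_i(C):=1+\varphi_1(\Phi_i(C))$ if $i$ is a wall of $C$, and $\psi_i(C):=0$ otherwise. Thus $\sum_{i\leqslant k}\psi_i(C)=\psi(C)$. By (4.1), $\ell(D)\leqslant\ell(D^+)+\ell(D^-)$. The nodes of index $k$ therefore have a total weight of at most $\sum_C\ell(C)\psi_k(C)$, where $C$ ranges over the chambers of $\mathcal A_k$.

Given the set $\mathcal A_k$, the hyperplane numbered $k$ is uniformly distributed in it. By corollary 3.6, the conditional expectation of this sum is

$$\frac1k\sum_C\ell(C)\psi(C)=\frac1k\sum_{j=1}^p\ \sum_{C\text{ touched by }\mathcal H_j}\psi(C)\leqslant\frac\zeta k\sum_{j=1}^pf(\mathcal A_k^{\mathcal H_j}).$$

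Set $f_k:=\mathbb Ef(\mathcal A_k)$ and $g_k:=f_k-f_{k-1}$. By (2.1) and symmetry, the expectation of $f(\mathcal A_k^{\mathcal H_j})$ is $g_k$ if $j\leqslant k$, and $g_{k+1}$ if $j>k$. Summing over $k$ gives

$$\mathbb E\,\Omega\leqslant\zeta\Big(N+p\sum_{k=2}^p\frac{g_k}{k-1}\Big).\tag{4.2}$$

2) Let $k\geqslant2$. Either $\mathcal A_k$ has rank at least 3, or it has rank 2 and $2k$ chambers. In both cases, (2.2) gives $\sum_{G\in\mathcal A_k}f(\mathcal A_k^G)\geqslant\frac32f(\mathcal A_k)-k$. Taking expectations, $kg_k\geqslant\frac32f_k-k$. Consequently

$$\frac{f_k}k-\frac{f_{k-1}}{k-1}=\frac{kg_k-f_k}{k(k-1)}\geqslant\frac{g_k-2}{3(k-1)}.$$

Summing and using $f_p=N$, we get $\sum_{k=2}^pg_k/(k-1)\leqslant3N/p+2(1+\ln p)$. Insert this in (4.2). □

**Remark 4.4 (a variant with less memory)** A depth-first traversal of the tree already meets the time bound (1.1) and stores only $O(p^2r)$ numbers. On entering $D^\pm$, it sets $s_j$, for $j\in X(D)\setminus X(D^\pm)$, to the sign of $v_j^{\mathsf T}(w\pm\varepsilon v_h)$ for small $\varepsilon>0$. At each leaf, the array $s$ is then the sign vector of that leaf. This variant does not have property 1. □

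### 4.4 A spanning tree of the chambers

Let $D$ be an internal node of index $h$, and let $w$ be the point found by SPLIT. The *gate* of $D$ is the symbolic point

$$\gamma_D:=w+\mathrm P_h(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)^{\mathsf T},\qquad\varepsilon>0\text{ arbitrarily small}.$$

It is stored as $w$, $h$ and the depth of $D$. For $j\neq h$, the sign of $v_j^{\mathsf T}\gamma_D$ is that of the first nonzero entry of $(v_j^{\mathsf T}w,\mathrm P_hv_j)$. This entry exists and is found in $O(r)$ operations.

Thus $\gamma_D$ belongs to $\Phi_h(D)$ and to no hyperplane other than $\mathcal H_h$. It lies on the common facet of a leaf in $D^+$ and a leaf in $D^-$, whose sign vectors differ only in position $h$. Join these two leaves by an edge.

By induction from the leaves, these edges form a spanning tree $T$ of the chambers, and *the chambers contained in any node induce a subtree of $T$*. We root $T$ at the chamber $C_0$ containing $(\varepsilon,\dots,\varepsilon^r)^{\mathsf T}$.

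An edge of $T$ with exactly one end in $D$ comes from a proper ancestor of $D$. If that ancestor has index $j$, its gate lies in $\Phi_j(D)$, so that $j\in W(D)$. Since ancestors have distinct indices, at most one such edge crosses each wall of $D$.

We add these gates to the description of $D$. We also *mark* the one through which the paths of $T$ from $C_0$ enter $D$. If $C_0\subseteq D$, the mark is put on $(\varepsilon,\dots,\varepsilon^r)^{\mathsf T}$ instead.

SPLIT maintains this information in $O(r\ell(D))$ further operations. It passes each gate and the mark to the child on whose side they lie, and notes the position of each gate in the child's list. It gives $\gamma_D$ to both children, and marks it in the child that did not receive the mark. At a leaf, the gates are then exactly the incident edges of $T$, and the marked one leads toward $C_0$.

### 4.5 The traversal

The tree $T$ can be very deep, so that we keep no stack for it. We keep only the path of nodes from $\mathbb R^r$ to the current chamber.

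A *move* through a gate $\gamma_D$ of the current chamber has three parts. It *exits* the nodes of the path below $D$. It *enters* the other child of $D$ and its descendants down to a leaf, following the side of $\gamma_D$ each time. Finally, it flips the sign $s_h$.

The *record* of an internal node is the result of SPLIT on it, and takes $O(pr)$ numbers.

**Algorithm 4.5 (GRAY)**

1. Descend to $C_0$, print its Jacobian, and move through its first gate.
2. At each chamber, leave by the gate that follows the arrival gate in the cyclic order of the wall indices. Stop on returning to $C_0$ through its last gate.
3. For each move from an odd to an even depth of $T$, output the end of the edge that is farther from $C_0$.
4. Throughout, compute the record of an internal node on entering it, unless that record is still stored. Store a record as long as its node is on the current path or appears among the last $p^3$ exits.

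*Explanation.* Step 2 is the Euler tour of $T$, which traverses each edge once in each direction. Step 3 is the prepostorder of [16; § 7.2.1.6]. It needs a parity bit, and the mark tells whether a move goes toward $C_0$. Step 4 is implemented by a queue of length $p^3$ and reference counts. The record of a parent outlives those of its children and can hold pointers to them. By proposition 4.2, a recomputed record is identical to the discarded one. Apart from SPLIT, each entry or exit costs $O(r)$ operations. □

**Proposition 4.6 (order of the outputs)** *GRAY outputs each chamber exactly once. Cyclically consecutive outputs differ in at most three signs.*

*Proof* Each edge of $T$ is traversed exactly once from its odd end to its even end. Hence each chamber other than $C_0$ is output exactly once in step 3. Every second move produces an output at one of its two ends, the first of these being the second move and the last one being the final move into $C_0$. So cyclically consecutive outputs are at most three moves apart, and each move flips one sign. □

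**Proposition 4.7 (cost of the traversal)** *For any order of the columns, GRAY takes $O(\lambda\Omega)$ expected operations, apart from printing the first Jacobian. It stores $O(p^4r)$ numbers.*

*Proof* 1) At most $p^3+p$ records are stored at a time, which gives the memory bound.

Let $\tau$ be the total number of exits. A node is entered once through each edge of $T$ that leaves it, and possibly once at the start. A child of $D$ is therefore entered at most $|W(D)|+2\leqslant2\omega(D)$ times. Hence the numbers of entries and of exits are both at most $1+4\Omega$. It remains to bound the cost of the calls to SPLIT.

2) The chambers of an internal node $D$ form a subtree of $T$. Between an exit from $D$ and the next entry, the tour therefore explores one *branch* of $T$ hanging from $D$, that is, the whole subtree below one edge leaving $D$ away from $C_0$. Call the branch *long* if at least $p^3$ exits occur during its exploration, the two moves along that edge included. Let $t(D)$ be the number of long branches of $D$. The record of $D$ can be lost only during a long branch, so that it is computed at most $1+t(D)$ times.

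We claim that, for each $h$,

$$\sum_{D\text{ of index }h}(t(D)-1)^+\leqslant\tau/p^3.\tag{4.3}$$

The nodes of index $h$ are pairwise disjoint. Their long branches are nested or disjoint, and so form a forest under inclusion. Suppose that a branch of $D'$ strictly contains a branch of $D$. Then $D'\neq D$, and the larger branch contains a chamber of $D$. The edge from which it hangs has an end in $D'$, so it is not an edge of the subtree of $D$. The larger branch thus contains all the chambers and all the branches of $D$.

It follows that the long branches of any one node are siblings in the forest, once a common root is added. In a rooted tree, the number of leaves exceeds the sum, over the internal vertices, of the number of children minus one. Hence the left-hand side of (4.3) is at most the number of minimal long branches. These are explored during disjoint sets of moves, each containing at least $p^3$ exits. This proves (4.3).

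3) Using $\omega(D)\leqslant p^2$ and summing (4.3) over the $p$ indices, we get

$$\sum_D(1+t(D))\,\omega(D)\leqslant2\Omega+p^2\cdot p\cdot\frac\tau{p^3}=O(\Omega).$$

Proposition 4.2 concludes the proof. □

*Proof of theorem 1.1* Forming $V$, selecting its rows and printing the first Jacobian take $O(mn+npr)$ operations. By the bijection recalled in section 1, flipping $s_i$ switches row $i$ between $A_{i,:}$ and $B_{i,:}$. Property 1 is then proposition 4.6. Properties 2 and 3 follow from propositions 4.3 and 4.7 and from $\Omega\leqslant p^2N$. □

### 4.6 Consequences

**Corollary 4.8 (running times)** *Adopt the assumptions of theorem 1.1.*

1) *For fixed $r\geqslant2$, the expected time is $O(mn+N+p\log p)$. Any always correct algorithm that accesses the data through arithmetic operations and sign tests needs $\Omega(N+p\log p)$ expected operations in the worst case.*
2) *For arbitrary $r$, the expected time is $O(mn+npr)+N^{1+o(1)}$.*

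*Proof* 1) The upper bound is (1.1), since $p\leqslant m$. Any listing takes $N$ steps. Next, let $e_i$ be the standard basis vectors and take the columns $e_1+t_ie_2$, for $i\in[1:p-r+2]$ and distinct $t_i$, together with $e_3,\dots,e_r$. Then $N=O(p)$, and $\mathcal S$ determines the order of the $t_i$ up to reversal. Distinguishing $(p-r+2)!/2$ answers takes $\Omega(p\log p)$ tests on average.

2) Use (2.3) and $N\geqslant\max(2^r,2p)$ [9; proposition 4.7]. □

**Corollary 4.9 (regularity test)** *If in addition $m=n$, one can decide whether all the elements of $\partial_BH(x)$ are nonsingular in $O\big(n^3+\lambda\min(r^4,p^2)(N+p\log p)\big)$ expected operations.*

*Proof* Write the original columns as $Uv_i$, with $U\in\mathbb R^{n\times r}$ and $v_i\in\mathbb R^r$. Let $J_0$ be the first Jacobian and $s^0$ its sign vector. If $J_0$ is singular, stop. Otherwise compute the vectors $y_i:=U^{\mathsf T}J_0^{-1}e_i$. By the matrix determinant lemma, the Jacobian $J$ with sign vector $s$ satisfies

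$$\det J=\det J_0\,\det\Big(I_r+\sum_{i:\,s_i\neq s_i^0}s_i^0\,y_iv_i^{\mathsf T}\Big).$$

By property 1, updating this $r\times r$ matrix and computing its determinant take $O(r^3)$ operations per Jacobian. This is within the bound, since $\lambda\geqslant r$ and $p\geqslant r$. □

## 5 Discussion

Apart from a sorting term, the amortized cost of a Jacobian is bounded in terms of the rank of $V$ alone. The geometric reason is theorem 3.1: the chambers touched by any hyperplane have few facets and ridges on average, even in a degenerate arrangement.

The result has limits. The algorithm is randomized, it solves LO problems, and its bound is amortized, so that a single delay can be longer. When $p\leqslant r^2$, the bound (1.1) is of the same order as that of solving $p$ full LO problems per Jacobian, and the gain lies in the Gray order. We have made no numerical experiments, so we claim no practical advantage over the codes of [9] on small instances.

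The number three in property 1 cannot be replaced by one. For four planes in general position in $\mathbb R^3$, the adjacency graph of the chambers is bipartite with classes of sizes 6 and 8 [3]. We do not know whether two rows suffice at the same cost, nor whether the factor $r^4$ can be lowered.
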